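# Stability of Tube-Based Economic MPC with a Free Initial State Is Undecidable in a Single Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based economic model predictive control (MPC) without terminal conditions has performance guarantees under nominal dissipativity and controllability, but its stability is known only under further conditions. We show that no decidable condition closes this gap exactly if the nominal initial state is optimized freely. We construct one stable, fully actuated linear plant of large but fixed dimension, its minimal invariant tube, and a strongly convex quadratic cost whose linear term depends on one scalar parameter. For each parameter value, one of two cases occurs. Either the tube is practically exponentially stable, with an error $O(2^{-N})$ in the horizon $N$, or, for every $N$ beyond a fixed bound, some initial state and constant disturbance keep the state at least a prescribed distance from the tube. Which case holds for a given rational parameter is undecidable. Among the stable cases, the horizon needed to come within that distance has no computable bound.

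## 1. Introduction

Economic MPC optimizes a cost that need not be smallest at the desired steady state. Without disturbances, strict dissipativity and controllability give near-optimal performance and practical stability for long horizons, even without terminal conditions (Grüne, 2013; Grüne and Stieler, 2014). With bounded disturbances, one can predict a nominal trajectory and keep the real state in a tube around it (Bayer et al., 2014, 2018). Following Mayne et al. (2005), the nominal initial state is often a decision variable.

Schwenkel et al. (2019) analyzed such a scheme without terminal conditions, and Klöppelt et al. (2021) added transient performance bounds. The average performance bound of Schwenkel et al. needs only nominal dissipativity and controllability. Their stability theorem also needs a dissipation inequality along the closed loop and a storage function that is maximal at the optimal steady state. Some further condition is to be expected: the nominal state does not converge in one of their simulations, and Villanueva et al. (2020, Example 4) exhibit an unstable tube controller with a free initial set. This raises the question of what the exact condition is, and how long the horizon must be when it holds.

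This paper shows that neither question has an algorithmic answer, already for one linear quadratic family with a single parameter in the linear cost term. Practical stability of the tube is undecidable (Theorem 1), and when it holds, the required horizon has no computable bound (Theorem 2). Both results concern the worst case over initial states and disturbances. The dimension is fixed but large, and the destabilizing disturbances we construct lie on the boundary of the disturbance set.

The closest earlier result is due to Löfberg (2026). Building on Blondel et al. (2001), he proved that stability of constrained nominal linear MPC is undecidable at horizon one. There, the instance is encoded in the plant or in the constraints, and the difficulty disappears for unconstrained problems and under standard terminal conditions. Here, the plant, the constraints and the Hessian are fixed, the state and input constraints never affect the solution, and all large horizons are covered. Undecidability also persists with the exact infinite-horizon terminal cost. Its source is the optimization of the nominal initial state.

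*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|x\|_\Omega=\min_{e\in\Omega}\|x-e\|$. The vector of ones is $\mathbf 1$. Inequalities and the maps
$$\sigma(a)=\min\{1,\max\{0,a\}\},\qquad \operatorname{dz}(a)=a-\min\{1,\max\{-1,a\}\}$$
are understood componentwise. The symbol $\doteq$ means equality up to an additive constant, and $\mathcal L$, $\mathcal{KL}$ are the usual classes of comparison functions.

## 2. Problem Setup

We consider a special case of the setting of Schwenkel et al. (2019), in which no pre-stabilizing feedback is needed. The system is
$$x(t+1)=Ax(t)+u(t)+w(t),\qquad w(t)\in\mathbb W,\quad (x(t),u(t))\in\mathbb X\times\mathbb U .$$
A nominal state $z$ and input $v$ have the nominal successor $y=Az+v$.

**Assumption 1.** The matrix $A$ is Schur stable. The sets $\mathbb W,\Omega,\bar{\mathbb X},\mathbb U\subset\mathbb R^n$ are full-dimensional compact boxes centered at $0$, with $A\Omega\oplus\mathbb W=\Omega$ and $\mathbb X=\bar{\mathbb X}\oplus\Omega$. For all $y,z\in\bar{\mathbb X}$, we have $y-Az\in\mathbb U$.

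Thus $\Omega$ is the minimal robust positively invariant set of the error system.

**Assumption 2.** For a positive definite quadratic form $q$ and a *price* $p\in\mathbb R^n$, the stage cost is
$$\ell(z,v)=q(z,y)+p^\top(z-y),\qquad y=Az+v .$$

Let $V_N(z)$ be the minimum of $\sum_{k=0}^{N-1}\ell(z(k),v(k))$ over nominal trajectories with $z(0)=z$ and $(z(k),v(k))\in\bar{\mathbb X}\times\mathbb U$ for $k<N$. At the state $x\in\mathbb X$, the controller solves
$$\min_z V_N(z)\quad\text{s.t.}\quad x-z\in\Omega \tag{1}$$
and applies the first optimal input $u=v(0)$. With the optimal $z$ and $y=Az+v(0)$, the closed loop is
$$x^+=y+A(x-z)+w. \tag{2}$$

Our two assumptions imply Assumptions 1–7 of Schwenkel et al., and hence their performance bound. Indeed, $\ell=q(z,z)$ at steady states, so the optimal steady state is the interior point $(0,0)$. The function $\lambda(z)=-p^\top z$, cut off outside a large ball, is a storage function for strict dissipativity. Any point of $\bar{\mathbb X}$ can be steered to any other in one step, which gives reachability and local controllability.

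The conclusion of their Theorem 3 is the following property.

**Definition 1.** The tube $\Omega$ is *practically asymptotically stable* if there are $N_1\in\mathbb N$ and $\varepsilon\in\mathcal L$ such that, for each $N\ge N_1$, there is $\beta\in\mathcal{KL}$ with
$$\|x(t)\|_\Omega\le\max\{\beta(\|x(0)\|_\Omega,t),\varepsilon(N)\}$$
for all $x(0)\in\mathbb X$, all disturbance sequences and all $t\ge0$.

**Remark 1.** In this class, their additional Assumptions 8 and 9 can be met together exactly when $p=0$. If $p=0$, then $\lambda=0$ satisfies both. Conversely, suppose that a storage function is maximal at $0$. The step from $z$ to $0$ gives $0\le\lambda(0)-\lambda(z)\le q(z,0)+p^\top z$ for all $z\in\bar{\mathbb X}$, which forces $p=0$. We study the remaining case $p\neq0$.

## 3. Closed-Loop Dynamics

In this section, we design a problem whose closed loop, outside the tube, is governed by a given saturated map
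$$\Phi(\xi)=\sigma(M\xi-\theta),\qquad \xi\in[0,1]^d .$$
Here $M\in\mathbb Q^{d\times d}$, and $\theta$ ranges over a bounded set $\Theta\subset\mathbb R^d_{\ge0}$. The vector $\theta$ will enter only through the price.

Split $x=(x_1,x_2,x_3)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ and set
$$Ax=(\tfrac12x_1,\,0,\,x_2),\qquad \mathbb W=[-\tfrac12,\tfrac12]^{2d+1},\qquad \Omega=[-1,1]\times[-\tfrac12,\tfrac12]^d\times[-1,1]^d .$$
Then $A\Omega\oplus\mathbb W=\Omega$. Choose an integer $\gamma$ so large that
$$Q:=\gamma I-2M^\top M\succ0,\qquad h:=\gamma(\gamma I+Q)^{-1}\mathbf 1>0 .$$
This is possible because $h\to\frac12\mathbf 1$ as $\gamma\to\infty$. With $r=2\gamma d$ and $c=\theta+\mathbf 1$, define
$$
\begin{aligned}
q(z,y)&=r(y_1-z_1)^2+\tfrac r4z_1^2+|y_2-2Mz_3|^2+|z_2|^2+\gamma|y_3-z_1\mathbf 1|^2+z_3^\top Qz_3,\\
p&=(-6r,\,-2c,\,0).
\end{aligned}\tag{3}
$$
The form $q$ is positive definite. A term like $|y_2-2Mz_3|^2$ is also used by Löfberg (2026) to prescribe a linear map.

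**Proposition 1.** *There are rational boxes $\bar{\mathbb X},\mathbb U$ satisfying Assumption 1 such that the following holds for all $\theta\in\Theta$, $N\ge3$ and $x\in\mathbb X$. Removing the state and input constraints does not change the solution of (1), and the closed loop is*
$$
\begin{aligned}
x_1^+&=\tfrac12x_1+\nu_N+w_1,\qquad \nu_N=\frac{(1-a_{N-1})z_1+2b_{N-1}}{2(1+a_{N-1})},\\
x_2^+&=M\operatorname{dz}(x_3)+w_2,\\
x_3^+&=\tfrac12(z_1-1)\mathbf 1+\sigma(x_2-\tfrac12\mathbf 1-\theta)+w_3 .
\end{aligned}\tag{4}
$$
*Here $z_1$ is the point of $[x_1-1,x_1+1]$ nearest to $\mu_N=(3+b_N)/a_N$. For $k\ge2$, the numbers $a_k\ge\frac9{20}$ and $b_k$ satisfy, uniformly on $\Theta$,*
$$\tfrac3{10}4^{2-k}\le1-a_k\le2^{2-k},\qquad b_k=O(2^{-k}), \tag{5}$$
*and $b_k$ has the sign of*
$$b_2=-\tfrac{12}5-\tfrac2r\,c^\top Mh. \tag{6}$$

**Proof.** *Step 1: Dynamic programming without constraints.* We use $y$ as the decision variable. Minimizing $\ell$ over $y$ gives
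$$V_1(z)\doteq\tfrac r4z_1^2+|z_2-c|^2+z_3^\top Qz_3+4c^\top Mz_3 .$$
We claim that, for $k\ge2$,
$$V_k(z)\doteq r\big(a_kz_1^2-2(3+b_k)z_1\big)+|z_2-c|^2+\gamma|z_3|^2. \tag{7}$$
The first two terms of $V_1$ already have this form, with $a_1=\frac14$ and $b_1=-3$. The minimization of $\ell+V_k(y)$ splits into three parts.

- In $y_1$, we minimize $r[(y_1-z_1)^2+a_ky_1^2-2b_ky_1]$. The minimizer is $y_1=(z_1+b_k)/(1+a_k)$, and the value is $\doteq r(a_kz_1^2-2b_kz_1)/(1+a_k)$.
- In $y_2$, we minimize $|y_2-2Mz_3|^2+|y_2|^2$. The minimizer is $y_2=Mz_3$, and the value is $2|Mz_3|^2=\gamma|z_3|^2-z_3^\top Qz_3$.
- In $y_3$, for $k\ge2$, the minimizer is $y_3=\frac12z_1\mathbf 1$, and the value is $\frac r4z_1^2$. For $k=1$, the minimizer is $y_3=z_1h-2(\gamma I+Q)^{-1}M^\top c$, and the value is $\doteq\gamma(d-\mathbf 1^\top h)z_1^2+4z_1c^\top Mh$.

Adding these values and the remaining terms of $\ell$ proves (7) by induction, with (6) and
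$$a_2=\frac9{20}+\frac{d-\mathbf 1^\top h}{2d},\qquad 1-a_{k+1}=\frac{1-a_k}{2(1+a_k)},\qquad b_{k+1}=\frac{b_k}{1+a_k}\quad(k\ge2).$$
Since $0\prec Q\preceq\gamma I$, we have $d/2\le\mathbf 1^\top h\le d$, so $a_2\in[\frac9{20},\frac7{10}]$. The bounds on $a_k$ follow. As $\sum_k(1-a_k)$ converges, the product $\prod_k 2/(1+a_k)$ is finite, which gives $b_k=O(2^{-k})$.

*Step 2: The constraints.* Let $\bar b$ bound $|b_k|$ for all $k\ge1$ and $\theta\in\Theta$. We choose integer radii $\bar z_i$ for the three blocks of $\bar{\mathbb X}$, uniformly on $\Theta$, in the following order.

1. Take $\bar z_1\ge12+4\bar b$. Since $a_k\ge\frac14$, the interval $[-\bar z_1,\bar z_1]$ contains all $\mu_N$ and is invariant under all maps $z_1\mapsto y_1$ listed above.
2. Take $\bar z_3\ge1$ so large that it bounds both minimizers $y_3$ for $|z_1|\le\bar z_1$.
3. Take $\bar z_2\ge\max\{\|M\|\bar z_3,\|c\|\}$.

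The unconstrained optimal prediction from any $z\in\bar{\mathbb X}$ then stays in $\bar{\mathbb X}$ up to time $N-1$. Finally, choose $\mathbb U$ large enough for Assumption 1 and for the last predicted input. Then (7) is also the constrained value function on $\bar{\mathbb X}$.

*Step 3: The nominal initial state.* The function (7) is a sum of strictly convex functions of single coordinates. Its minimizer over the box $x-\Omega$ is therefore the coordinatewise projection of $(\mu_N,c,0)\in\bar{\mathbb X}$ onto that box. The box meets $\bar{\mathbb X}$, so the projection lies in $\bar{\mathbb X}$. Its first coordinate is as stated, and
$$x_2-z_2=\sigma(x_2-\tfrac12\mathbf 1-\theta)-\tfrac12\mathbf 1,\qquad z_3=\operatorname{dz}(x_3).$$
Inserting this and the minimizers from Step 1 into (2) gives (4). ∎

The nominal feedback passes $z_3$ to $z_2$, and the error dynamics pass $x_2-z_2$ to $x_3-z_3$. Each is stable by itself, but the optimization (1) joins them into a loop with the arbitrary gain $M$. In the limit $N\to\infty$ and for $|x_1|\le1$, disturbances can only lower the signal in this loop. This motivates the following notions.

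**Definition 2.** A sequence $\xi(\cdot)$ in $[0,1]^d$ is a *suborbit* if $\xi(t+1)\le\Phi(\xi(t))$ for all $t$. It is an *$\eta$-chain* if $\|\xi(t+1)-\Phi(\xi(t))\|\le\eta$ for all $t$. The map $\Phi$ *dies out* if there is $T$ such that every suborbit vanishes for all $t\ge T$.

**Proposition 2.** *If $\Phi$ dies out, there are $C>0$ and $\rho\in(0,1)$ such that*
$$\|x(t)\|_\Omega\le C\rho^t\|x(0)\|_\Omega+C2^{-N} \tag{8}$$
*for all $N\ge3$, $x(0)\in\mathbb X$, $t\ge0$ and all disturbance sequences.*

**Proof.** We first study the *limit loop*, that is, (4) with $\nu_N=0$ and $\mu_N=3$. Its right-hand side is Lipschitz in $x$ on $\mathbb R^n$ with a constant $\Lambda\ge1$.

*Step 1: Initial states with $|x_1(0)|\le1$.* In this case $|x_1(t)|\le1$ and $z_1=x_1+1$ at all times. Hence
$$x_3^+=\sigma(x_2-\tfrac12\mathbf 1-\theta)+(\tfrac12x_1\mathbf 1+w_3),$$
where the last bracket lies in $[-1,1]^d$. It follows that
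$$0\le\operatorname{dz}(x_3^+)\le\sigma(x_2-\tfrac12\mathbf 1-\theta),\qquad x_2^+-\tfrac12\mathbf 1\le M\operatorname{dz}(x_3).$$
For $t\ge1$, the vector $\xi(t)=\operatorname{dz}(x_3(t))$ thus lies in $[0,1]^d$ and satisfies $\xi(t+2)\le\Phi(\xi(t))$. Its odd and even subsequences are suborbits, so $\xi(t)=0$ for $t\ge2T+1$. Therefore $x(t)\in\Omega$ for $t\ge T_1:=2T+2$.

On $\Omega$, both the $\operatorname{dz}$ term and the $\sigma$ term vanish, since $\theta\ge0$. So $\Omega$ is invariant under the limit loop.

*Step 2: Arbitrary initial states.* Invariance of $\Omega$ gives $\|x(t)\|_\Omega\le\Lambda^t\|x(0)\|_\Omega$. The distance from $x_1(t)$ to $[-1,1]$ is at most $2^{-t}\|x(0)\|_\Omega$. Project $x_1(t)$ onto this interval and continue with the same disturbances. Comparison with Step 1 gives
$$\|x(t+T_1)\|_\Omega\le\Lambda^{T_1}2^{-t}\|x(0)\|_\Omega .$$
Hence there is $T_2$ such that the limit loop at least halves the distance to $\Omega$ in $T_2$ steps.

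*Step 3: Finite horizons.* The set $\mathbb X$ is invariant by (2). On it, (4) differs from the limit loop by $O(2^{-N})$, by (5). Over at most $T_2$ steps, trajectories of the two loops with the same initial state and disturbances differ by at most $C_12^{-N}$, with $C_1$ independent of $N$. Induction gives
$$\|x(jT_2)\|_\Omega\le2^{-j}\|x(0)\|_\Omega+2C_12^{-N}.$$
At the intermediate times, the distance is at most $\Lambda^{T_2}\|x(jT_2)\|_\Omega+C_12^{-N}$. This proves (8) with $\rho=2^{-1/T_2}$. ∎

Conversely, if $b_2\ge0$, a finite horizon gives the disturbance a small margin with which it can also raise the signal.

**Proposition 3.** *Let $b_2\ge0$ on $\Theta$. There is $N_0\ge3$ such that for all $\theta\in\Theta$, $N\ge N_0$, $\eta\in[0,4^{-N}]$ and every $\eta$-chain $\xi$,*
$$x(t)=\big(1+2\eta,\ \ M\xi(\lfloor t/2\rfloor)+\tfrac12\mathbf 1,\ \ \mathbf 1+\xi(\lceil t/2\rceil)\big) \tag{9}$$
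*is a closed-loop trajectory in $\mathbb X$. For $\eta=0$, the disturbance is constant.*

**Proof.** The points (9) lie in $\mathbb X$ by the choice of the radii. Since $\mu_N\ge3$, we have $z_1=2+2\eta$ along (9). By (5),
$$\nu_N\ge\tfrac12(1-a_{N-1})\ge4^{-N}\ge\eta ,$$
and $\nu_N\le1$ for all $N\ge N_0$ if $N_0$ is large enough. With $j=\lfloor t/2\rfloor$, the disturbance
$$w_1=\tfrac12+\eta-\nu_N,\qquad w_2=\tfrac12\mathbf 1,\qquad w_3=(\tfrac12-\eta)\mathbf 1+\xi(j+1)-\Phi(\xi(j))$$
therefore lies in $\mathbb W$. Along (9), the $\sigma$ term in (4) equals $\Phi(\xi(j))$, and $\operatorname{dz}(x_3)=\xi(\lceil t/2\rceil)$. Substitution into (4) gives $x(t+1)$. ∎

## 4. Undecidability of Practical Stability

We now choose $M$ and a line segment $\Theta$ such that it is undecidable whether $\Phi$ dies out. A deterministic one-tape Turing machine is *immortal* if it runs forever from some configuration, where both the state and the content of the two-way infinite tape are arbitrary. We use the following theorem of Hooper (1966): *it is undecidable whether a given Turing machine is immortal.*

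The simulation of stacks by saturated affine maps goes back to Siegelmann and Sontag (1995), and Blondel et al. (2001) combined it with Hooper's theorem. We need two further properties. The machine must enter through one additive parameter only, and the simulation must remain valid for suborbits. We begin with the first.

**Lemma 1.** *There are pairwise disjoint, closed, possibly degenerate rational boxes $P_1,\dots,P_m\subset[0,1]^7$ and rational maps $g_i(\omega,\tau)$ with the following properties. Each $g_i$ is jointly affine and maps $P_i\times[0,\frac12]$ into $[0,1]^7$. For rational $\tau\in[0,\frac12]$, it is undecidable whether the partial map $g_\tau$, equal to $g_i(\cdot,\tau)$ on $P_i$, has an infinite orbit.*

We call $\tau\in[0,\frac12]$ *immortal* if such an orbit exists, and *mortal* otherwise.

**Proof.** The idea is to run a fixed interpreter that is forced by a timer to reload its program from $\tau$.

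*Step 1: The interpreter.* Given a Turing machine $\mathcal M$, add states and symbols on which it halts, so that both are coded by all binary words of some length $\kappa$. This does not affect immortality, because a run that never halts never reads a new symbol. Store the tape to the left of the head in a left stack. Store the state, the scanned symbol and the rest of the tape in a right stack. Every pair of infinite binary strings then represents a configuration.

Consider a deterministic finite automaton $\mathcal I$ with five binary stacks: the left and right stacks, a program stack and two work stacks. Depending on its state and the five top bits, it halts, makes an *ordinary move*, or *restarts*. An ordinary move changes the state and pushes or pops at most one bit on each stack. A restart returns to the initial state, fills the work stacks with zeros and overwrites the program stack with a given string $\mathsf p$.

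We program $\mathcal I$ to act as follows if $\mathsf p=0^j1\langle\mathcal M\rangle0^\infty$, where $\langle\mathcal M\rangle$ is a self-delimiting description. After a restart, it discards the leading zeros, reads the description, performs one step of $\mathcal M$ on the left and right stacks, and restarts. It halts if $\mathcal M$ does. Two work stacks simulate a Turing tape, so one automaton $\mathcal I$ does this for all $\mathcal M$. A round depends only on the first $2\kappa$ bits of the left and right stacks. It thus takes at most $j+T_{\mathcal M}$ moves, where $T_{\mathcal M}$ can be computed by trying all cases.

*Step 2: The affine maps.* Encode a string $\mathsf s$ by $[\mathsf s]=\sum_{i\ge1}2\mathsf s_i3^{-i}$. A number $\alpha$ has the top bit $\iota\in\{0,1\}$ if $\alpha\in[\frac{2\iota}3,\frac{2\iota+1}3]$. Popping this bit is $\alpha\mapsto3\alpha-2\iota$, and pushing a bit $\iota$ is $\alpha\mapsto(\alpha+2\iota)/3$.

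Five coordinates of $\omega$ hold the stacks. The sixth holds the state of $\mathcal I$, coded by distinct rationals, and the seventh is a timer. Each non-halting combination of a state and five top bits defines a box $P_i$, in which the timer ranges over $[0,\frac12]$. The map $g_i$ carries out the corresponding move. An ordinary move adds $\tau$ to the timer. A restart sets the timer to $0$ and the program coordinate to $\tau$. These data do not depend on $\mathcal M$.

*Step 3: The reduction.* Given $\mathcal M$, choose $j\ge1$ with $(j+T_{\mathcal M})3^{-j}\le\frac12$, and let $\tau=[\mathsf p]\in(0,3^{-j}]$, which is rational. If $\mathcal M$ is immortal, start just after a restart with a configuration from which $\mathcal M$ runs forever. The timer never exceeds $\frac12$, so the orbit is infinite.

Conversely, every infinite orbit contains a restart, because $\tau>0$. Decode any $\alpha\in[0,1]$ by popping as long as a top bit exists, and pad with zeros if this process stops. Decoding sends $[\mathsf s]$ to $\mathsf s$ and commutes with pushes and with admissible pops. After its first restart, the orbit therefore decodes to an infinite run of $\mathcal I$ with the program $\mathsf p$. Hence $\mathcal M$ is immortal, and Hooper's theorem completes the proof. ∎

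Next, we replace the case distinction by saturations.

**Lemma 2.** *There are $D\in\mathbb N$ and a rational, jointly affine map $G(\zeta,\tau)\in\mathbb R^D$ such that $\tau\in[0,\frac12]$ is immortal if and only if $\zeta^+=\sigma(G(\zeta,\tau))$ has an orbit in $[0,1]^D$ with $\zeta_1\equiv0$.*

**Proof.** Write $P_i=\{\underline\omega_i\le\omega\le\overline\omega_i\}$, and let $\Delta>0$ be the smallest $\ell_1$-distance between two boxes. Choose an integer $K_1$ such that $K_1\Delta\ge2$ and $K_1\Delta\ge\|g_i\|$ on $[0,1]^7\times[0,\frac12]$ for all $i$.

The vector $\zeta$ consists of three groups, $(\psi,\omega)$, $(\omega',(\delta_i)_i)$ and $(Y_i,\chi_i)_i$, with $\zeta_1=\psi$. They are updated simultaneously by
$$
\begin{aligned}
\omega'&\leftarrow\sigma(\omega),&\delta_i&\leftarrow\sigma\big((\underline\omega_i-\omega,\ \omega-\overline\omega_i)\big)\in[0,1]^{14},\\
Y_i&\leftarrow\sigma\big(g_i(\omega',\tau)-K_1(\mathbf 1^\top\delta_i)\mathbf 1\big),&\chi_i&\leftarrow\sigma(1-K_1\mathbf 1^\top\delta_i),\\
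\omega&\leftarrow\sigma\big(\textstyle\sum_iY_i\big),&\psi&\leftarrow\sigma\big(1-\textstyle\sum_i\chi_i\big).
\end{aligned}
$$
The number $\mathbf 1^\top\delta_i(t+1)$ is the $\ell_1$-distance from $\omega(t)$ to $P_i$. So at most one $\chi_i(t+2)$ is positive, and $\psi(t+3)=0$ if and only if $\omega(t)$ lies in some $P_i$. In that case $Y_j(t+2)=0$ for $j\ne i$, and $\omega(t+3)=g_\tau(\omega(t))$. An orbit with $\psi\equiv0$ thus shows that $\tau$ is immortal.

Conversely, let $\omega^0,\omega^1,\dots$ be an infinite orbit of $g_\tau$. Initialize the first group with $(0,\omega^1)$, the second with the update computed from $\omega^0$, and the third with the update computed from the second. Then $(\psi,\omega)=(0,\omega^1)$ at the times $0,1,2$, and $\psi\equiv0$ follows by induction. ∎

To handle suborbits, we store each variable together with its complement, so that any loss shows in their sum. Conserved sums play a similar role for lossy counter machines (Mayr, 2003). Here a loss can be arbitrarily small, so we add a variable $s$ that amplifies it until everything is switched off.

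Fix an integer $R\ge1$ and an integer $K_2\ge1+\max\|G\|$, where the maximum is over $[0,1]^D\times[0,\frac12]$. Let $d=2D+2$ and $\xi=(\zeta,\bar\zeta,s,o)$. With an integer $\theta_o\ge0$ to be chosen later, set
$$
\Phi_\tau(\xi)=\sigma\begin{pmatrix}
G(\zeta,\tau)-K_2(1-s)\mathbf 1\\
\mathbf 1-G(\zeta,\tau)-K_2(1-s)\mathbf 1\\
2s-1-\zeta_1-\mathbf 1^\top(\mathbf 1-\zeta-\bar\zeta)\\
-(R+1)s-\theta_o
\end{pmatrix}=:\sigma(M\xi-\theta(\tau)). \tag{10}
$$
The matrix $M$ depends on neither $\tau$ nor $\theta_o$, and $\theta(\tau)$ is affine. Evaluating the argument at $\xi=0$ shows that $\theta(\tau)\ge0$.

**Lemma 3.** *If $\tau$ is immortal, then $\Phi_\tau$ has an orbit in $[0,1]^d$ with $s\equiv1$. If $\tau$ is mortal, then $\Phi_\tau$ dies out.*

**Proof.** We use the identity $\sigma(1-a)=1-\sigma(a)$. If $\tau$ is immortal, take $\zeta(\cdot)$ from Lemma 2. Then $(\zeta,\mathbf 1-\zeta,1,0)$ is an orbit of $\Phi_\tau$.

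Let $\tau$ be mortal and consider a suborbit. Since $s\le1$,
$$\zeta(t+1)\le\sigma(G(\zeta(t),\tau)),\qquad \bar\zeta(t+1)\le\mathbf 1-\sigma(G(\zeta(t),\tau)). \tag{11}$$
For $t\ge1$, it follows that $\zeta(t)+\bar\zeta(t)\le\mathbf 1$ and
$$s(t+1)\le\sigma(2s(t)-1). \tag{12}$$

Suppose that $s(t)=1$ for all $t\ge1$. The third row of (10) then forces $\zeta_1(t)=0$ and $\zeta(t)+\bar\zeta(t)=\mathbf 1$ for all $t\ge1$. So equality holds in (11), which contradicts Lemma 2. Hence $s(t)<1$ for some $t\ge1$. From then on, by (12), the deficit $1-s$ at least doubles in each step until $s<\frac12$.

The suborbits form a compact subset of $([0,1]^d)^{\mathbb N}$. We have shown that it is covered by the open sets $\{s(t)<\frac12\}$, $t\ge1$, so finitely many of them suffice. Finally, $s(t)<\frac12$ implies $s(t+1)=0$ and $\xi(t+2)=0$. The suborbit then remains zero, since $\Phi_\tau(0)=0$. ∎

Combining this with Section 3 gives the first main result.

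**Theorem 1.** *For every integer $R\ge1$, there are rational data $A,\mathbb W,\Omega,\bar{\mathbb X},\mathbb U,q$ satisfying Assumptions 1 and 2, rational vectors $p^0,p^1$, and $N_0\in\mathbb N$ with the following property. For each $\tau\in[0,\frac12]$, the closed loop with the price $p=p^0+\tau p^1$ satisfies exactly one of these statements:*

- **(S)** *There are $C>0$ and $\rho\in(0,1)$, depending on $\tau$, such that (8) holds for all $N\ge N_0$, all $x(0)\in\mathbb X$ and all disturbance sequences.*
- **(U)** *For every $N\ge N_0$, there are $x(0)\in\mathbb X$ and a constant disturbance such that $\|x(t)\|_\Omega\ge R$ for all $t\ge0$.*

*No algorithm decides, given a rational $\tau$, which statement holds. In particular, practical asymptotic stability of $\Omega$ is undecidable in this family. The data $A,\mathbb W,\Omega$ do not depend on $R$.*

**Proof.** Apply Section 3 to (10) with $\Theta=\theta([0,\frac12])$. The quantities $\gamma$, $h$ and $r$ depend only on $M$. Since $h>0$, the last entry of $Mh$ is negative. By (6), we can therefore choose $\theta_o$ so large that $b_2\ge0$ for all $\tau$. Take the constraints from Proposition 1 and $N_0$ from Proposition 3. By (3), only the price depends on $\tau$, and it does so affinely.

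If $\tau$ is mortal, Lemma 3 and Proposition 2 give (S). If $\tau$ is immortal, apply Proposition 3 with $\eta=0$ to the orbit from Lemma 3. As $s\equiv1$, the last entry of $x_2(t)$ in (9) equals $-R-\frac12$. Hence $\|x(t)\|_\Omega\ge R$, which is (U).

Statement (S) implies the property in Definition 1, and (U) excludes it. So (S) holds exactly for the mortal $\tau$, and Lemma 1 gives undecidability. ∎

Statement (U) also excludes practical convergence to the tube. Hence no decidable replacement for Assumptions 8 and 9 of Schwenkel et al. (2019) is both necessary and sufficient for practical stability of the tube, or for practical convergence to it.

**Remark 2.** Schwenkel et al. obtain $\ell$ from a real cost $L$ in three ways: as $L$ itself, as its integral over the tube, or as its maximum over the tube. Our family covers all three. For $L=\ell$, the integral is $\operatorname{vol}(\Omega)\ell$ plus a constant, which gives the same controller. For the maximum, take the convex, piecewise quadratic cost $L(x,u)=\min_{e\in\Omega}\ell(x-e,u)$. Then $L(z+e',v)\le\ell(z,v)$ for all $e'\in\Omega$. By convexity of $\ell$, equality holds when $e'$ maximizes $\nabla_z\ell(z,v)^\top e'$ over $\Omega$.

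**Remark 3.** Terminal conditions do not restore decidability. Let $V_\infty$ be (7) with $a_k=1$ and $b_k=0$. By Step 1 in the proof of Proposition 1, $V_\infty(z)=\min_v[\ell(z,v)+V_\infty(Az+v)]$, where evaluation at $z=0$ shows that there is no additive constant. The minimizing feedback leaves $\bar{\mathbb X}$ invariant. So the terminal cost $V_\infty$ and the terminal set $\bar{\mathbb X}$ satisfy the decrease condition of Amrit et al. (2011). With them, the closed loop equals the limit loop for every $N\ge1$. The proofs of Proposition 2, and of Proposition 3 for $\eta=0$, apply to that loop. Hence Theorem 1 holds for this scheme too, without the term $C2^{-N}$.

## 5. Lower Bound on the Horizon

In case (S), the error decays exponentially in $N$, which suggests that moderate horizons suffice. We now show that this is false. The proof uses the observation that perturbed dynamics can be analyzed on a finite grid, compare Asarin and Bouajjani (2001).

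**Theorem 2.** *Consider the family constructed for Theorem 1. For every computable function $H:\mathbb Q\cap[0,\frac12]\to\mathbb N$ with $H\ge N_0$, there is a rational $\tau$ such that (S) holds and, for every $N$ with $N_0\le N\le H(\tau)$, the closed loop has a periodic trajectory with $\|x(t)\|_\Omega\ge R$ for all $t$.*

**Proof.** Given a rational $\tau$, set $\eta=4^{-H(\tau)}$ and $J=\lceil(1+\|M\|)/\eta\rceil$. Form the finite directed graph whose vertices are the points of $[0,1]^d\cap J^{-1}\mathbb Z^d$ with $s=1$. Draw an edge from $\xi$ to $\xi'$ if $\|\xi'-\Phi_\tau(\xi)\|\le\eta$. Whether this graph has a cycle is decidable from $\tau$.

If $\tau$ is immortal, round the orbit from Lemma 3 down to the grid. The map $\Phi_\tau$ has the Lipschitz constant $\|M\|$, so the error in each step is at most $(1+\|M\|)/J\le\eta$. We obtain an infinite path, and hence a cycle.

If the graph had no cycle for every mortal $\tau$, the cycle test would decide immortality, contrary to Lemma 1. So there is a mortal rational $\tau$ whose graph has a cycle, and (S) holds for this $\tau$. The cycle is a periodic $\eta$-chain with $s\equiv1$, and $\eta\le4^{-N}$ for all $N\le H(\tau)$. Proposition 3 turns it into the required periodic trajectory. ∎

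In particular, the constant $C$ in (S) has no computable bound as a function of $\tau$. This is so although all constants in Assumptions 1–7 of Schwenkel et al. can be chosen independently of $\tau$.

**Remark 4.** Both theorems depend on the free initial state in (1). Suppose that it is instead fixed to the previously predicted nominal state, an alternative discussed by Bayer et al. (2014) and Schwenkel et al. (2019). The nominal loop is then
$$z_1^+=\frac{z_1+b_{N-1}}{1+a_{N-1}},\qquad z_3^+=\tfrac12z_1\mathbf 1,\qquad z_2^+=Mz_3 .$$
Thus $z_1\to b_{N-1}/a_{N-1}$, and (5) gives $\limsup_{t\to\infty}\|x(t)\|_\Omega\le C'2^{-N}$ with one constant $C'$ for all $\tau$.

## 6. Numerical Example

The mechanism of Section 3 is already visible with three states. Take $d=1$, $M=2$ and $\gamma=9$, so that
$$q=18(y_1-z_1)^2+\tfrac92z_1^2+(y_2-4z_3)^2+z_2^2+9(y_3-z_1)^2+z_3^2 .$$
We compare three prices for this Hessian.

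For $p=0$, the tube is practically asymptotically stable by Remark 1 and Theorem 3 of Schwenkel et al. (2019).

For $p=(-108,-3,0)$, we have $\theta=\frac12$, $a_2=\frac12$ and $b_2=-2.7$. Substitution into (4) shows that, for large $N$ and $w\equiv\frac12\mathbf 1$, the closed loop has the equilibrium
$$x_1=\frac{1+b_{N-1}}{a_{N-1}},\qquad x_2=x_1+\tfrac32,\qquad x_3=\tfrac12(x_1+3).$$
For $N=10$, this is approximately $(0.968,\,2.468,\,1.984)$. Its distance to $\Omega$ tends to $2$ as $N\to\infty$, so practical stability fails.

For $p=(-108,-6,0)$, we have $\theta=2$, and $\Phi(\xi)=\sigma(2\xi-2)$ vanishes on $[0,1]$. Proposition 2 gives practical stability again, although by Remark 1 the sufficient conditions of Schwenkel et al. are not met.

## 7. Conclusion

We have shown a limit to the stability theory of tube-based economic MPC with a freely optimized nominal initial state. For one fixed linear plant with its minimal tube and one fixed positive definite Hessian, practical stability is undecidable in a single price parameter. Among the stable cases, the horizon required without terminal conditions has no computable bound. The additional assumptions of Schwenkel et al. (2019) can therefore neither be dropped nor be sharpened to a decidable characterization. Fixing the nominal initial state restores a uniform convergence bound in the same family. The smallest dimension in which undecidability occurs remains open.
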